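\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cG}{\mathcal G}
\newcommand{\dbw}{d_{\mathrm{BW}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Exact Asymptotics for Bures-Wasserstein Barycenters\\ of Noisy Gaussian Rank-One Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a positive semidefinite matrix of fixed rank from $n$ noisy rank-one Gaussian measurements in dimension $d$, with $n$ proportional to $d$. For convex losses of at most linear growth that satisfy a mild regularity condition, we determine the limiting value of the associated trace-bounded semidefinite program. The measurements may be real or complex, and the noise is arbitrary with finite mean. We then find the exact limiting error, in Bures-Wasserstein distance, of the barycenter estimator of Maunu, Le Gouic and Rigollet, whenever $\lim d/n<1$ and the training loss does not vanish in the limit. For real measurements, rank at least three and multiplicative noise with four moments, this limit is of order $(d/n)^{1/4}$ for small $d/n$, with an explicit constant. The proof replaces Gaussian comparison inequalities with an algorithmic argument.
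\end{abstract}

\section{Introduction}

Semidefinite programming is a standard tool for phase retrieval \cite{csv,cl,wdm}, covariance sketching \cite{ccg} and covariance estimation from one-dimensional projections \cite{cz}. In each of these problems, one observes noisy versions $y_i$ of the rank-one projections
\[
x_i^*Sx_i,\qquad i=1,\dots,n,
\]
of an unknown $d\times d$ positive semidefinite (PSD) matrix $S$ of rank $r$. One then minimizes a convex loss over the PSD cone. Maunu, Le Gouic and Rigollet \cite{mlr} showed that for one natural loss, the minimizer is a Bures-Wasserstein (BW) barycenter of rank-one matrices built from the data. Their recovery theorem concerns noiseless data with $n\gtrsim dr$. They also proposed the method for covariance recovery, where the data are inherently noisy.

How accurate is this barycenter when the data are noisy and $n$ is proportional to $d$? For convex estimators of a vector, such as the Lasso, questions of this kind have exact answers \cite{bm,toh}. For semidefinite estimators the usual tools fail. The program is convex in the matrix $\Sigma$, but its design $x_ix_i^*$ is not Gaussian. The substitution $\Sigma=UU^*$ restores a Gaussian design, but it destroys convexity, and $U$ may have an unbounded number of columns.

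In this work we answer the question by using each parametrization for what it does well. Convexity in $\Sigma$ implies that the program can be solved approximately with a polylogarithmic number of matrix-vector products. Gaussianity in $U$ imposes a simple constraint on anything computed with so few products. A second use of convexity shows that this constraint alone determines the optimal value.

\medskip\noindent{\bf Main contributions.} For Gaussian measurements, fixed $r$ and $d/n\to\alpha$, we prove the following.
\begin{enumerate}
\item The value of a trace-bounded semidefinite program, with a regular convex loss of at most linear growth, converges to that of a dimension-free variational problem (Theorem~\ref{thm:value}).
\item If $\alpha<1$ and the limiting training loss is positive, the BW error of the barycenter converges to a deterministic limit. This limit is given by a convergent sequence of finite-dimensional saddle point problems (Theorem~\ref{thm:risk}).
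\item For real measurements, $r\ge3$ and multiplicative noise with four moments, the limiting squared error is an explicit constant times $\sqrt\alpha\,(1+o(1))$ as $\alpha\to0$ (Theorem~\ref{thm:rate}). The barycenter therefore misses the parametric rate in its own metric.
\end{enumerate}

\medskip\noindent{\bf Related Work.}
Error bounds up to constant factors are known for several semidefinite estimators \cite{cl,cz,ccg}. McRae \cite{mcrae} proves such bounds for the barycenter loss in phase retrieval, even at second-order critical points of an overparametrized factorization. Limit theorems for nondegenerate BW barycenters in fixed dimension appear in \cite{kss}.

Exact asymptotics are available for convex estimators of a vector \cite{bm,toh}, including PhaseMax \cite{dtl}, and for problems that are convex in a fixed number of vectors \cite{lsg}. For rank-one measurements, sharp results have been derived when $n\asymp d^2$ \cite{etzk,mw,ks}, largely by replacing $x_ix_i^*$ with a Gaussian matrix. Abbasi, Salehi and Hassibi \cite{ash} use such a replacement to study noiseless recovery with $n\asymp d$. Closest in spirit to our results are the predictions of Javanmard, Montanari and Ricci-Tersenghi \cite{jmr} for the error of semidefinite relaxations of synchronization, which rely on non-rigorous methods from statistical physics. Montanari and Sen \cite{ms} locate the detection threshold in that model rigorously. We know of no earlier exact error formula for a semidefinite estimator from noisy rank-one measurements with $n\asymp d$.

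Several of our tools come from elsewhere. The use of an algorithm to analyze a convex estimator goes back to \cite{bm}. Gaussian conditioning along adaptive queries is used in \cite{bolt,ser,cmw}, and our solver is the sketched matrix multiplicative weights method of Arora and Kale \cite{ak}. Montanari and Zhou \cite{mz1} identified the Wasserstein radius $\sqrt\alpha$ for one-dimensional projections of a Gaussian sample, and our constraint \eqref{eq:budget} is a matrix version of it. Our martingale construction is modeled on incremental message passing \cite{mont,mz2}. What is new here is that the resulting upper and lower bounds coincide for semidefinite programs, together with the rigidity argument that yields the error.

\medskip\noindent{\bf Notation.}
The field $\F$ is $\R$ or $\mathbb C$, and complex Gaussian vectors are circularly symmetric. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable or vector. Random vectors in the limit problem are \emph{row} vectors. For these, $\Cov(u)=\E u^*u$ (without centering) and $|u|_K^2=uKu^*$. The BW distance is given by $\dbw^2(C,C')=\Tr[C+C'-2(C^{1/2}C'C^{1/2})^{1/2}]$.

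\medskip\noindent{\bf Outline.}
Section~\ref{sec:setup} introduces the estimators and the limit problem. Section~\ref{sec:theory} states the results, and Section~\ref{sec:lim} discusses their limitations. The proofs are in the appendix.

\section{The Barycenter and Its Limit Problem}\label{sec:setup}

\subsection{Semidefinite Estimators}

Let $V\in\F^{d\times r}$ be a deterministic matrix whose orthonormal columns span the range of $S$. We allow any noise that depends on $x_i$ only through $g_i=x_i^*V$.

\begin{assump}\label{as:model}
The pairs $(x_i,y_i)\in\F^d\times\R$ are i.i.d., $x_i\sim N(0,I)$, and $y_i$ is conditionally independent of $x_i$ given $g_i$. The rank $r$ and the common law of the pairs $(g_i,y_i)$ are fixed. A generic pair $(g,y)$ satisfies $\E|y|<\infty$. Finally, $n\to\infty$ and $d/n\to\alpha\in(0,\infty)$.
\end{assump}

Given a loss $\ell$ and a fixed real-linear functional $\Pi$, we consider the objective
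\begin{equation}\label{eq:fn}
f_n(\Sigma)=\frac1n\sum_{i=1}^n\ell(x_i^*\Sigma x_i,y_i)+\Pi(V^*\Sigma V,\Tr\Sigma),\qquad\Sigma\succeq0.
\end{equation}
The last term covers trace penalties, and it lets us probe the minimizer. When $y\ge0$, the main example is
\begin{equation}\label{eq:Fn}
F_n(\Sigma)=\frac1n\sum_{i=1}^n\big(\sqrt{x_i^*\Sigma x_i}-\sqrt{y_i}\big)^2 .
\end{equation}
Suppose that $C_n=\frac1n\sum_ix_ix_i^*$ is invertible. As observed in \cite{mlr}, $\Sigma$ minimizes $F_n$ exactly when $C_n^{1/2}\Sigma C_n^{1/2}$ is a BW barycenter of the matrices $y_iC_n^{-1/2}x_ix_i^*C_n^{-1/2}$. This follows from the identity $\dbw^2(\Sigma,ww^*)=\Tr\Sigma+|w|^2-2\sqrt{w^*\Sigma w}$. We call a minimizer of $F_n$ a \emph{barycenter estimator}.

\subsection{Configurations}

A \emph{configuration} of width $p$ consists of deterministic matrices $M\in\F^{r\times p}$ and $0\preceq Q\in\F^{p\times p}$, together with random vectors $h,\Delta\in\F^p$ on a probability space that also carries $(g,y)$. We require that $h\sim N(0,Q)$ be independent of $(g,y)$, and that
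\begin{equation}\label{eq:budget}
\Cov(\Delta)\preceq\alpha Q .
\end{equation}
The vector $\Delta$ may depend on $(g,y,h)$ and on further randomness in any way. To each configuration we attach
\[
\zeta=gM+h,\qquad z=\zeta+\Delta,\qquad B=MM^*,\qquad t=\Tr B+\Tr Q=\E|\zeta|^2 .
\]
To interpret these, write $\Sigma=UU^*$ with $U=VM+V_\perp W$ and $Q=W^*W$, where $V_\perp$ completes $V$ to an orthonormal basis. Then $B=V^*\Sigma V$ and $t=\Tr\Sigma$. The vector $\zeta$ has the law of $x^*U$ at a fresh sample. The vector $z$ models $x_i^*U$ at a training sample, and $\Delta$ is the effect of fitting.

\subsection{The Limit Problem for Barycenters}

Suppose that $y\ge0$ and $\alpha<1$. Let $L_p$ be the infimum of $\E(|z|-\sqrt y)^2$ over configurations of width $p$, and let $L=\inf_pL_p$. The vector $\Delta$ can be eliminated from this problem. Define
\begin{equation}\label{eq:Phi}
\Phi(M,Q)=\max_{0\preceq\Lambda\preceq I/\alpha}\Big\{\E\min_{|v|=\sqrt y}|v-\zeta|^2_{K}-\alpha\Tr(\Lambda Q)\Big\},\qquad K=\Lambda(I+\Lambda)^{-1}.
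\end{equation}
The next proposition shows that $L_p$ is the value of a finite-dimensional saddle point problem, and that $L$ is itself a minimal BW distance.

\begin{pro}\label{pro:forms}
Suppose that $y\ge0$, $\E y<\infty$ and $0<\alpha<1$.
\begin{enumerate}
\item We have $L_p=\inf\Phi(M,Q)$, over $M\in\F^{r\times p}$ and $Q\succeq0$, and $L\le L_p\le L+\E y/p$.
\item We have $L=\inf\dbw^2\big(\alpha\Cov(v_1),(1-\alpha)\Cov(v_2)\big)$. The infimum is over random vectors $v$ with $|v|^2=y$ and standard Gaussian vectors $\eta$ independent of $(g,y)$, both of any finite dimension. Here $v=gM+v_1+v_2$, where $v_1$ is linear in $\eta$ and $v_2$ is orthogonal in $L^2$ to the coordinates of $g$ and $\eta$.
\end{enumerate}
\end{pro}

\section{Theoretical Results}\label{sec:theory}

Our first result holds for the following class of losses.

\begin{assump}\label{as:loss}
The loss $\ell:[0,\infty)\times\R\to[0,\infty)$ is continuous, and convex in its first argument. For some constant $c_\ell$ and all $u,w\ge0$ and $y\in\R$,
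\[
\ell(0,y)\le c_\ell(1+|y|),\qquad|\ell(u^2,y)-\ell(w^2,y)|\le c_\ell\big(1+u+w+\sqrt{|y|}\big)|u-w| .
\]
\end{assump}

The class contains the barycenter loss $(\sqrt s-\sqrt{|y|})^2$, the loss $|s-y|$ used for PhaseLift in \cite{cl}, and the Huber loss of $s-y$.

\begin{thm}\label{thm:value}
Under Assumptions~\ref{as:model} and~\ref{as:loss}, for every $\tau>0$,
\begin{equation}\label{eq:value}
\min_{\Sigma\succeq0,\ \Tr\Sigma\le\tau}f_n(\Sigma)\ \longrightarrow\ \inf\big\{\E\,\ell(|z|^2,y)+\Pi(B,t)\big\}
\end{equation}
in probability. The infimum is over configurations of all widths with $t\le\tau$.
\end{thm}

Convergence of the value does not by itself determine the error, since near-minimizers could differ from each other. Our main result on barycenters rules this out when the training loss stays positive.

\begin{thm}\label{thm:risk}
Suppose that Assumption~\ref{as:model} holds with $y\ge0$ and $\alpha<1$.
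\begin{enumerate}
\item We have $\min_{\Sigma\succeq0}F_n(\Sigma)\to L$ in probability. If $\alpha\,\E y<\E\Var(\sqrt y\mid g)$, then $L>0$.
\item If $L>0$, there is a matrix $B_\star$ such that $M_jM_j^*\to B_\star$ along every sequence with $\Phi(M_j,Q_j)\to L$.
\item If $L>0$, let $\widehat\Sigma_n\succeq0$ satisfy $F_n(\widehat\Sigma_n)-\min F_n\to0$ in probability. Then, in probability,
\begin{equation}\label{eq:sumrule}
V^*\widehat\Sigma_nV\to B_\star,\qquad\Tr\widehat\Sigma_n\to\Tr B_\star+q_\star,\qquad\text{where } q_\star=\frac{\E y-L-\Tr B_\star}{1-\alpha}.
\end{equation}
In particular, if $S=VB_0V^*$ with $B_0\succeq0$ fixed, then
\begin{equation}\label{eq:risk}
\dbw^2(\widehat\Sigma_n,S)\ \longrightarrow\ \mathcal R(\alpha):=\dbw^2(B_\star,B_0)+q_\star .
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}
The value $L$ is nonincreasing in $\alpha$, so the condition $L>0$ holds on a (possibly empty) interval of small $\alpha$. On that interval we need no further condition on the sample size, the noise level or the rank of the estimator. The result covers every barycenter estimator, as well as the output of any solver whose optimization error tends to zero.
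\end{rem}

The proofs have four main steps.
\begin{itemize}
\item A near-minimizer $UU^*$ of bounded rank can be found with $O(\log^6d)$ products with the design matrix and its adjoint.
\item For any $U$ found in this way, the rows $x_i^*U$ asymptotically form a configuration. This gives the lower bound in \eqref{eq:value}.
\item Given a configuration, we build a matrix $\Sigma$ whose measurements approximate a conditional expectation of $|z|^2$. A martingale supplies its low-rank part, and the remaining variance is spread over many small eigenvalues. Jensen's inequality gives the upper bound.
\item Two near-optimal configurations can be merged into one that obeys a quadratic identity. The optimality conditions and Gaussian shifts of $h$ then force their matrices $B$ to agree.
\end{itemize}

The term $q_\star$ in \eqref{eq:risk} is the trace that the estimator places outside the range of $S$. Our last result shows that it can dominate the error.

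\begin{thm}\label{thm:rate}
Let $\F=\R$, $r\ge3$ and $B_0\succ0$. Suppose that $\sqrt y=\omega\sqrt{gB_0g^\top}$, where $\omega\ge0$ is independent of $g$, $\E\omega=1$, $\Var\omega=\sigma^2>0$ and $\E\omega^4<\infty$. Then $L>0$ for $\alpha<\sigma^2/(1+\sigma^2)$, and
\[
\lim_{\alpha\to0}\frac{\mathcal R(\alpha)}{\sqrt\alpha}=\frac{4\sigma}{c_0},\qquad c_0=\min_{T=T^\top}\E\frac{(1+gTg^\top)^2}{gB_0g^\top}.
\]
For $B_0=I$, the limit equals $2r(r-2)\sigma$.
\end{thm}

For example, take the covariance recovery model of \cite{cz,mlr} without additive noise, and square the responses. Then $y_i=\langle x_i,w_i\rangle^2$ with independent $w_i\sim N(0,S')$. If $S'$ has rank $r\ge3$, Theorem~\ref{thm:rate} applies with $S=\frac2\pi S'$ and $\sigma^2=\frac\pi2-1$. For every $r$, formula \eqref{eq:risk} holds in this model whenever $\alpha<1-2/\pi$.

\section{Limitations}\label{sec:lim}

Our results are asymptotic, the rank is fixed and the design is Gaussian. Assumption~\ref{as:loss} excludes the loss $(s-y)^2$. When $L=0$, which includes the noiseless case, we make no claim about the error. We determine the BW error of the barycenter, but not its Frobenius error or its rank. Finally, $L$ and $B_\star$ are limits of finite-dimensional problems of growing width. We give a rate for the first limit only, and we report no numerical experiments.

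\section{Conclusion}

With proportionally many Gaussian rank-one measurements, the single constraint \eqref{eq:budget} determines the value of a broad class of semidefinite programs. When the training loss stays positive, it also determines the BW error of the barycenter. It would be useful to know when width $r$ suffices for the low-rank part of the optimum, since this would reduce \eqref{eq:risk} to a fixed system of equations. It is also natural to try the same method on the predictions of \cite{jmr}.

\appendix
\section{Supplementary Proofs}

The letters $c$ and $c'$ denote positive constants that may change from line to line. They never depend on $n$ or on the width of a configuration. We enlarge probability spaces freely to add independent randomness.

\subsection{Proof of Theorem~\ref{thm:value}}

Let $X$ and $G$ have rows $x_i^*$ and $g_i$, and put $m=d-r$. The $n\times m$ matrix $A=XV_\perp$ is standard Gaussian and independent of $(g_i,y_i)_{i\le n}$. For $U=VM+V_\perp W$ we have $XU=GM+AW$. With probability tending to one, $\|X\|\le c\sqrt n$.

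Section~\ref{ss:query} describes $A$ as seen through a few products, and Section~\ref{ss:solver} solves the program with that many products. Sections~\ref{ss:lower} and~\ref{ss:upper} prove the two bounds.

\subsubsection{Adaptive Queries}\label{ss:query}

A \emph{right query} $e$ returns $Ae$, and a \emph{left query} $f$ returns $A^*f$. The order of the two types is deterministic. Each query may depend on $(g_i,y_i)_{i\le n}$, on earlier answers and on independent randomness. By Gram-Schmidt, we may assume that the right queries $e_j$ are orthonormal, and likewise the left queries $f_i$. A redundant query is replaced by any new direction. Let $E$ and $F$ be the matrices with columns $e_j$ and $f_i$.

\begin{lem}\label{lem:query}
Suppose that $N=o(\sqrt n)$ queries are made. One can attach a vector $\eta_j\in\F^n$ to each right query and a vector $\xi_i\in\F^m$ to each left query, each standard Gaussian and independent of everything determined before that query is answered, so that
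\begin{equation}\label{eq:query}
AE=H+F(\Xi^*E-R),\qquad\|R\|_F=O_P(N).
\end{equation}
Here $H$ and $\Xi$ have columns $\eta_j$ and $\xi_i$. Later queries may also depend on the earlier $\eta_j$ and $\xi_i$.
\end{lem}

\begin{proof}
At any time, let $P_E$ and $P_F$ project onto the spans of the earlier right and left queries. By induction, the conditional law of $P_F^\perp AP_E^\perp$ given the past is that of $P_F^\perp A'P_E^\perp$, where $A'$ is an independent copy of $A$. Indeed, each answer reveals one linear component of this Gaussian matrix and leaves the orthogonal component independent. With fresh standard Gaussian vectors $\gamma_j$ and $\gamma_i'$, define
\[
\eta_j=P_F^\perp Ae_j+P_F\gamma_j,\qquad\xi_i=P_E^\perp A^*f_i+P_E\gamma'_i .
\]
These have the stated laws. If $f_i$ precedes $e_j$, then $f_i^*Ae_j=\xi_i^*e_j$. Hence \eqref{eq:query} holds with $R_{ij}=f_i^*\gamma_j$ when $f_i$ precedes $e_j$, and $R_{ij}=\xi_i^*e_j$ otherwise. Each $R_{ij}$ is standard Gaussian, so $\E\|R\|_F^2\le N^2$.
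\end{proof}

\subsubsection{Solving the Program with Few Queries}\label{ss:solver}

\begin{lem}\label{lem:solver}
Suppose that $\ell(\cdot,y)$ is convex and Lipschitz, uniformly in $y$. There is a procedure with $O(\log^6d)$ queries that has the following property. For each fixed $p$, there is a matrix $U=VM+V_\perp EC$ with $p$ columns and $\|U\|_F^2\le\tau$ such that
\[
f_n(UU^*)\le\min_{\Sigma\succeq0,\ \Tr\Sigma\le\tau}f_n(\Sigma)+cp^{-1/2}+o_P(1).
\]
\end{lem}

\begin{proof}
Write the linear term of $f_n$ as $\langle\Theta,\Sigma\rangle$, with $\Theta$ Hermitian and $\|\Theta\|\le c$. Pad the $x_i$ and $\Theta$ with a zero coordinate, so that the constraint becomes $\Tr\Sigma=\tau$ in dimension $d+1$. At every $\Sigma$, the function $f_n$ has a subgradient
\[
Y=\tfrac1nX^*\diag(\lambda)X+\Theta,
\]
where $\lambda_i$ is a bounded function of $x_i^*\Sigma x_i$ and $y_i$. We work on the event $\|X\|\le c\sqrt n$. There $\|Y\|\le c$, so $f_n$ is Lipschitz in the trace norm.

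Put $k=\lceil\log^2d\rceil$ and $\beta=(\log d)^{-1/2}$. For $s=1,\dots,k$, define
\[
P_s=\exp\Big(-\frac\beta2\sum_{u<s}Y_u\Big),\qquad\Sigma_s=\frac{\tau P_s^2}{\Tr P_s^2},\qquad Z_s=\widetilde P_s\Omega_s,\qquad\widetilde\Sigma_s=\frac{\tau Z_sZ_s^*}{\|Z_s\|_F^2}.
\]
Here $\widetilde P_s$ is the degree-$k$ Taylor approximation of $P_s$, $\Omega_s$ is a fresh standard Gaussian matrix with $k$ columns, and $Y_s$ is the subgradient at $\widetilde\Sigma_s$. Multiplying a vector by $\sum_{u<s}Y_u$ costs two queries. So all the $Z_s$ and $XZ_s$, and hence the weights $\lambda$, are obtained with $O(k^3)$ queries.

The regret bound for matrix multiplicative weights \cite{ak} states that, for any Hermitian $Y_s$ with $\|Y_s\|\le c\le1/\beta$ and any $\Sigma\succeq0$ of trace $\tau$,
\begin{equation}\label{eq:regret}
\frac1k\sum_{s}\langle Y_s,\Sigma_s-\Sigma\rangle\le\tau\Big(\beta c^2+\frac{\log(d+1)}{\beta k}\Big).
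\end{equation}
The right side tends to zero. We claim that $\max_s|\langle Y_s,\widetilde\Sigma_s-\Sigma_s\rangle|=o_P(1)$. The exponent in $P_s$ has norm $O(\log^{3/2}d)$. Thus $\|\widetilde P_s-P_s\|\,\|P_s^{-1}\|\to0$, and replacing $\widetilde P_s$ by $P_s$ changes $\widetilde\Sigma_s$ by $o(1)$ in trace norm. Let $b$ be one of the $x_i$ or a member of a fixed orthonormal eigenbasis of $\Theta$. By chi-square concentration,
\[
|b^*P_s\Omega_s|^2=k\,|b^*P_s|^2\big(1+O(\log^{-1/4}d)\big)
\]
except with probability $2\exp(-c'\log^{3/2}d)$. A union bound makes this simultaneous in $b$ and $s$. Summing over the eigenbasis controls the normalization, and the claim follows from the form of $Y_s$.

By convexity and \eqref{eq:regret}, the average $\overline\Sigma$ of the $\widetilde\Sigma_s$ is optimal up to $o_P(1)$. Delete the padded coordinate and write $\overline\Sigma=ZZ^*$, where $Z$ concatenates multiples of the $Z_s$. The columns of $V_\perp^*Z$ lie in the range of $E$, because $XZ_s$ was computed.

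Finally, let $U=Z\Omega$, where $\Omega$ has $p$ columns and independent $N(0,1/p)$ entries. For every $b$,
\[
\E_\Omega\big||b^*U|^2-b^*\overline\Sigma b\big|\le\sqrt{2/p}\;b^*\overline\Sigma b .
\]
So for some $\Omega$, both $f_n$ and the trace change by at most $cp^{-1/2}$. Shrinking $U$ to meet the trace bound costs at most another $cp^{-1/2}$.
\end{proof}

\subsubsection{The Lower Bound}\label{ss:lower}

We first reduce to Lipschitz losses. For $\eps\in(0,1)$, let $\ell_\eps(s,y)=\ell(s+\eps^2,y)\mathbf 1\{|y|<1/\eps\}$. This function is nonnegative and lower semicontinuous, and it is convex and uniformly Lipschitz in $s$. Since $\ell_\eps\le\ell+c\eps(1+\sqrt s+\sqrt{|y|})$, passing to $\ell_\eps$ raises the left side of \eqref{eq:value} by at most $c\eps+o_P(1)$.

On the right side, replacing $\Delta$ by $\Delta\mathbf 1\{|y|<1/\eps\}$ preserves \eqref{eq:budget}. The resulting vector $z'$ satisfies
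\[
\E\ell(|z'|^2,y)\le\E\ell_\eps(|z|^2,y)+c\eps+c\,\E\big[(1+|y|+|\zeta|^2)\mathbf 1\{|y|\ge1/\eps\}\big].
\]
The last term vanishes uniformly as $\eps\to0$, because $\E|\zeta|^4\le3\tau^2$. It therefore suffices to prove the lower bound for $\ell_\eps$.

Fix $p$, take $U$ from Lemma~\ref{lem:solver}, and set $Q=C^*C$. By Lemma~\ref{lem:query},
\[
XU=GM+HC+\Delta^{(n)},\qquad\Delta^{(n)}=F(\Xi^*E-R)C .
\]
Since $\|\Xi\|=\sqrt m\,(1+o_P(1))$, we have
\begin{equation}\label{eq:empbudget}
\tfrac1n(\Delta^{(n)})^*\Delta^{(n)}\preceq(\alpha+o_P(1))\,Q .
\end{equation}
The matrix $H$ is standard Gaussian, is independent of $(g_i,y_i)_{i\le n}$, and has $O(\log^6d)$ columns. Hence, for every bounded Lipschitz $\psi$,
\begin{equation}\label{eq:ulln}
\sup_{\|C\|_F^2\le\tau}\Big|\frac1n\sum_i\psi\big(g_i,y_i,(HC)_i\big)-\E\psi(g,y,h_C)\Big|=o_P(1),
\end{equation}
where $h_C\sim N(0,C^*C)$ is independent of $(g,y)$. To see this, apply Hoeffding's inequality on a net of fixed mesh, which has $\exp(O(\log^6d))$ points, and extend to all $C$ using $\|H\|\le2\sqrt n$.

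Suppose that, along a subsequence and with probability bounded below, $f_n(UU^*)$ is smaller than the right side of \eqref{eq:value} by a fixed amount. For each such $n$, pick an outcome where this happens. We can do so in such a way that the errors in \eqref{eq:empbudget} and \eqref{eq:ulln} tend to zero, for a countable convergence-determining family of $\psi$.

Along a further subsequence, $M$ and $Q$ converge. By tightness, we may also assume that the empirical law of $(g_i,y_i,(HC)_i,\Delta^{(n)}_i)$ converges weakly. By \eqref{eq:ulln}, \eqref{eq:empbudget} and Fatou's lemma, the limit is a configuration with $t\le\tau$. By lower semicontinuity, its objective is at most $\liminf f_n(UU^*)$. This is a contradiction. Letting $p\to\infty$ in Lemma~\ref{lem:solver} proves the lower bound.

\subsubsection{The Upper Bound}\label{ss:upper}

We first show that predictable displacements can be realized.

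\begin{lem}\label{lem:realize}
Let $\eta_1,\dots,\eta_N$ be independent standard Gaussian scalars, independent of $(g,y)$, with $N$ fixed. Let $\phi_j=\phi_j(g,y,\eta_1,\dots,\eta_{j-1})$ be mutually orthogonal in $L^2$, with $\|\phi_j\|_2^2\le\alpha$. Then there are orthonormal $e_1,\dots,e_N\in\F^m$ and a standard Gaussian $n\times N$ matrix $H$, with $H$ independent of $(g_i,y_i)_{i\le n}$, such that for each $j$,
\[
\frac1n\sum_i\big|(Ae_j)_i-H_{ij}-\phi_j(g_i,y_i,H_{i1},\dots,H_{i,j-1})\big|^2=o_P(1).
\]
\end{lem}

\begin{proof}
We use Lemma~\ref{lem:query}. At step $j$, evaluate $\phi_j$ row by row to get $\phi_j^{(n)}\in\F^n$. Make the left query $f_j$ obtained from $\phi_j^{(n)}$ by Gram-Schmidt. By the law of large numbers and orthogonality, $f_j$ is within $o_P(1)$ of $\phi_j^{(n)}/(\sqrt n\|\phi_j\|_2)$.

Let $\tilde\xi_j$ be the normalized component of $\xi_j$ orthogonal to $e_1,\dots,e_{j-1}$. Let $e_j'$ be a unit vector orthogonal to these earlier right queries and to all $\xi_i$ obtained so far. Make the right query
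\[
e_j=b_j\tilde\xi_j+\sqrt{1-b_j^2}\;e_j',\qquad b_j=\|\phi_j\|_2/\sqrt\alpha .
\]
If $\phi_j=0$, skip the left query and take $e_j=e_j'$. We have $\xi_j^*e_j=b_j\sqrt m\,(1+o_P(1))$. For $i\ne j$ we have $\xi_i^*e_j=O_P(1)$, since each $\xi$ is independent of its past. Now \eqref{eq:query} gives the claim.
\end{proof}

Fix a configuration with $t\le\tau$. Its displacement $\Delta$ need not be predictable, so we split it into two parts.

\emph{The martingale part.} We reveal $h$ gradually. Start with $\cG_0=\sigma(g,y)$, $h_0=0$, $Q_0=0$ and $\Delta_{-1}=0$. Suppose that $h_s$ is $\cG_s$-measurable and that $h-h_s\sim N(0,Q-Q_s)$ is independent of $\cG_s$. Set
\[
\Delta_s=\E[\Delta\mid\cG_s],\qquad Q_{s+1}=\alpha^{-1}\Cov(\Delta_s).
\]
The martingale property and \eqref{eq:budget} give $Q_s\preceq Q_{s+1}\preceq Q$. Using independent noise, split $h-h_s$ into independent centered Gaussian vectors $h_{s+1}-h_s$ and $h-h_{s+1}$, with covariances $Q_{s+1}-Q_s$ and $Q-Q_{s+1}$. Let $\cG_{s+1}$ be generated by $\cG_s$ and $h_{s+1}$.

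Write $Q_{s+1}-Q_s=C_s^*C_s$ with $C_s$ of full row rank. Then
\[
h_{s+1}-h_s=\eta^{(s)}C_s,\qquad\Delta_s-\Delta_{s-1}=\phi^{(s)}C_s .
\]
Here $\eta^{(s)}$ is standard Gaussian and independent of $\cG_s$, while $\phi^{(s)}$ is $\cG_s$-measurable with $\Cov(\phi^{(s)})=\alpha I$. The $\phi^{(s)}$ are martingale increments, so they are mutually orthogonal. Fix an integer $T\ge1$. Lemma~\ref{lem:realize} applies to the coordinates of these vectors for $s<T$, and gives blocks $E_s$ of orthonormal columns. The matrix $W=\sum_{s<T}E_sC_s$ has $W^*W=Q_T$. Up to $o_P(1)$ in mean square, the rows of $GM+AW$ are i.i.d.\ copies of
\[
z'=gM+h_T+\Delta_{T-1}.
\]

\emph{The remainder.} Let $q=\Tr(Q-Q_T)$ and $\rho=\E[\,|h-h_T+\Delta-\Delta_T|^2\mid\cG_T]^{1/2}$. Then
\begin{equation}\label{eq:condexp}
\E[\,|z|^2\mid\cG_T]=|gM+h_T+\Delta_T|^2+\rho^2 .
\end{equation}
The conditional Minkowski inequality gives
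\[
\E(\rho-\sqrt q)^2\le\E|\Delta-\Delta_T|^2\le\alpha\Tr(Q-Q_{T+1})\le\alpha q .
\]
If $q=0$, then $\rho=0$ and we add no further columns. Otherwise, $\theta=\rho/\sqrt q-1$ is $\cG_T$-measurable and $\E\theta^2\le\alpha$.

Extend the sequence in Lemma~\ref{lem:realize} by $J$ blocks of $J$ new Gaussian scalars $\eta_{b,j}$, with $\phi_{b,1}=0$ and $\phi_{b,j}=\theta\eta_{b,j-1}$ for $j\ge2$. These functions are orthogonal to each other and to the earlier ones. Let $W'$ have the $J$ columns $(\sqrt q/J)\sum_je_{b,j}$, so that $\|W'\|_F^2=q$. Up to $o_P(1)$ in mean square, the rows of $AW'$ are i.i.d.\ copies of the vector $z''$ with coordinates
\[
z''_b=\frac{\rho\,\gamma_b}{\sqrt J}-\frac{\sqrt q\,\theta\,\eta_{b,J}}J,\qquad\gamma_b=\frac1{\sqrt J}\sum_j\eta_{b,j}.
\]
The $\gamma_b$ are independent standard Gaussians, independent of $\cG_T$. Hence $\big\||z''|-\rho\big\|_2\le cJ^{-1/2}$.

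\emph{Conclusion.} Let $U=[\,VM+V_\perp W,\ V_\perp W'\,]$ and $\Sigma=UU^*$. Then $V^*\Sigma V=B$ and $\Tr\Sigma=t$ exactly. By Assumption~\ref{as:loss} and the law of large numbers,
\[
f_n(\Sigma)\to\E\ell(|z'|^2+|z''|^2,y)+\Pi(B,t)
\]
in probability. The square roots of $|z'|^2+|z''|^2$ and of \eqref{eq:condexp} differ in $L^2$ by at most $\|\Delta_T-\Delta_{T-1}\|_2+cJ^{-1/2}$. This tends to zero as $T,J\to\infty$, because the martingale is bounded in $L^2$. By Assumption~\ref{as:loss}, the difference between the two expected losses also tends to zero. Finally, $y$ is $\cG_T$-measurable, so Jensen's inequality gives
\[
\E\ell\big(\E[\,|z|^2\mid\cG_T],y\big)\le\E\ell(|z|^2,y).
\]
This proves the upper bound, and with it Theorem~\ref{thm:value}. \qed

\subsection{Proof of Proposition~\ref{pro:forms}}

We use two facts throughout. First, $(|z|-\sqrt y)^2=\min_{|v|=\sqrt y}|v-z|^2$. Second, for any deterministic matrix $T$, the data $(MT,T^*QT,hT,\Delta T)$ form a configuration whose vector is $zT$.

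\emph{Part 1.} We claim that
\begin{equation}\label{eq:penalty}
\Phi(M,Q)=\inf_{|v|=\sqrt y,\ \Delta\in L^2}\Big\{\E|v-\zeta-\Delta|^2+\alpha^{-1}\Tr\big(\Cov(\Delta)-\alpha Q\big)_+\Big\}.
\end{equation}
The penalty is the maximum of $\Tr\Lambda(\Cov(\Delta)-\alpha Q)$ over $0\preceq\Lambda\preceq I/\alpha$. The attainable pairs $(\E|v-\zeta-\Delta|^2,\Cov(\Delta))$ form a convex set, since two choices can be mixed with an independent coin. So the minimax theorem applies. The claim then follows from the identity
\begin{equation}\label{eq:square}
|w-\Delta|^2+|\Delta|_\Lambda^2=|w|_K^2+|\Delta-w(I-K)|_{I+\Lambda}^2 .
\end{equation}

By \eqref{eq:penalty}, $\inf\Phi\le L_p$. Conversely, take any $(v,\Delta)$ in \eqref{eq:penalty}, and add to $h$ an independent centered Gaussian vector with covariance $\alpha^{-1}(\Cov(\Delta)-\alpha Q)_+$. This gives a configuration \emph{with the same $M$} whose loss is at most the expression in braces. Hence $\inf\Phi=L_p$.

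For the rate, optimizing over the scale of $z$ shows that $\E y-L=\sup(\E\sqrt y|z|)^2/\E|z|^2$. Let $\Omega$ have $p$ columns and independent $N(0,1/p)$ entries. Then $\E_\Omega|z\Omega|^2=|z|^2$ and $\E_\Omega|z\Omega|=b_p|z|$, where $b_p^2\ge1-1/p$ by the Gaussian Poincar\'e inequality. Average the loss of $\theta z\Omega$ over $\Omega$ and optimize the scalar $\theta$. This gives $L_p\le\E y-b_p^2(\E y-L)\le L+\E y/p$.

\emph{Part 2.} We use the Procrustes description of the BW distance \cite{bjl}. We always have $\E|u-u'|^2\ge\dbw^2(\Cov(u),\Cov(u'))$. Also, if $Z$ has at least as many rows as columns, then $\dbw(Z^*Z,C)=\min\{\|Z-Z'\|_F:Z'^*Z'=C\}$.

Suppose that $\nu$ has the dimension of $\eta$, satisfies $\Cov(\nu)=I$, and is orthogonal to $g$ and $\eta$. Put
\begin{equation}\label{eq:rotate}
u=\sqrt{1-\alpha}\,\eta+\sqrt\alpha\,\nu,\qquad u^\perp=-\sqrt\alpha\,\eta+\sqrt{1-\alpha}\,\nu .
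\end{equation}
Write $v_1=\eta Z_1$ and $v_2=\nu Z_2+v_3$, with $v_3$ orthogonal to $\nu$. The squared $L^2$ distance from $v$ to the vectors of the form $gM'+uT$ equals
\begin{equation}\label{eq:dist}
\|\sqrt{1-\alpha}\,Z_2-\sqrt\alpha\,Z_1\|_F^2+\E|v_3|^2 .
\end{equation}
Since $\sqrt{1-\alpha}\,u=\eta+\sqrt\alpha\,u^\perp$, each such vector is the $z$ of a configuration.

Given $(v,\eta)$, pad $\eta$ with independent coordinates so that its dimension is at least that of $v$. We can then choose $\nu$ so that $v_3=0$ and $Z_2$ is optimal in the Procrustes problem. In that case \eqref{eq:dist} is the squared BW distance in the statement, which is therefore at least $L$.

Conversely, take a configuration, and let $v$ be a nearest point to $z$ with $|v|=\sqrt y$. Let $\Delta^\circ$ be $\Delta$ minus its projection on the coordinates of $g$. For every column vector $w$ we have $\|\Delta^\circ w\|_2\le\sqrt\alpha\|hw\|_2$. So the projection of $(h+\Delta^\circ)w$ on the coordinates of $h$ retains at least a fraction $1-\alpha$ of its squared norm.

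By the singular value decomposition, the span of the coordinates of $h+\Delta^\circ$ has an orthonormal basis $(u_j)$ whose projections are $b_j\eta_j^\circ$. Here the $\eta_j^\circ$ are orthonormal and $b_j^2\ge1-\alpha$. Let $\eta_j$ be $\sqrt{1-\alpha}\,\eta_j^\circ/b_j$ plus independent Gaussian noise that brings its variance to one. Then $u$ has the form \eqref{eq:rotate}, and $z$ has the form $gM'+uT$. So the loss is at least \eqref{eq:dist}, which is at least
\[
\E|\sqrt{1-\alpha}\,v_2-\sqrt\alpha\,\nu Z_1|^2\ge\dbw^2\big(\alpha\Cov(v_1),(1-\alpha)\Cov(v_2)\big).
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

Section~\ref{ss:kkt} derives approximate optimality conditions. Section~\ref{ss:rigid} uses them to show that all minimizing sequences have the same limit, and Section~\ref{ss:final} returns to the estimator. In the first two sections we assume $L>0$.

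\subsubsection{Optimality Conditions}\label{ss:kkt}

A \emph{minimizing sequence} is a sequence of configurations, of any widths, together with vectors $v$ such that $|v|=\sqrt y$ and $\E|v-z|^2\to L$. We suppress the index and write $e=v-z$. Since $\|z\|_2\ge(1-\sqrt\alpha)\|\zeta\|_2$ and $L\le\E y$,
\begin{equation}\label{eq:apriori}
\limsup t\le4\,\E y/(1-\sqrt\alpha)^2 .
\end{equation}

Let $\Lambda$ attain the maximum in \eqref{eq:Phi}. Then $0\preceq K\preceq I/(1+\alpha)$. On $\{y>0\}$, the inner minimum in \eqref{eq:Phi} is a trust region problem \cite{more}. There are $\kappa\ge-\lambda_{\min}(K)$ and $\bar v$ with
\begin{equation}\label{eq:tr}
|\bar v|=\sqrt y,\qquad\bar v(K+\kappa I)=\zeta K .
\end{equation}
To find them, solve $|\zeta K(K+\kappa I)^{-1}|=\sqrt y$ for $\kappa>-\lambda_{\min}(K)$. If there is no solution, take $\kappa=-\lambda_{\min}(K)$ and complete $\bar v$ with a bottom eigenvector. Both $\kappa$ and $\bar v$ are functions of $(y,\zeta)$, and $-1\le\kappa\le|\zeta|/\sqrt y$. Expanding the square shows that $|v-\zeta|_K^2-|\bar v-\zeta|_K^2=|v-\bar v|_{K+\kappa I}^2$.

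Together with \eqref{eq:square}, this gives
\begin{align}
\E|e|^2-\Phi(M,Q)={}&\E|\Delta-(v-\zeta)(I-K)|_{I+\Lambda}^2+\E\big[|v-\bar v|_{K+\kappa I}^2\mathbf 1\{y>0\}\big]\notag\\
&+\Tr\Lambda\big(\alpha Q-\Cov(\Delta)\big).\label{eq:gap}
\end{align}
The three terms are nonnegative and $\Phi\ge L$, so each of them tends to zero. The first yields
\begin{equation}\label{eq:kkt1}
\Delta=(v-\zeta)(I-K)+o(1),\qquad e=(v-\zeta)K+o(1)=\Delta\Lambda+o(1)\quad\text{in }L^2 .
\end{equation}
We have $(v-\zeta)K+\kappa v=(v-\bar v)(K+\kappa I)$, and $\kappa$ is tight. So the second term yields
\begin{equation}\label{eq:kkt2}
e=-\kappa v+o_P(1)\quad\text{on }\{y>0\}.
\end{equation}

\begin{lem}\label{lem:kkt}
Along a minimizing sequence, $\operatorname{Re}\E\,ve^*\to L$, $\liminf\lambda_{\min}(K)\ge L/\E y$, and
\[
\Tr B+(1-\alpha)\Tr Q\to\E y-L .
\]
\end{lem}

\begin{proof}
Let $T$ be a sequence of square matrices bounded in operator norm. For every real $\theta$, the vector $z(I+\theta T)$ comes from a configuration, so $\E|e-\theta zT|^2\ge L$. It follows that
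\begin{equation}\label{eq:stat}
\operatorname{Re}\E\,zTe^*\to0 .
\end{equation}
With $T=I$, we get $\operatorname{Re}\E\,ve^*\to L$ and $\E|z|^2\to\E y-L$. By \eqref{eq:kkt2}, $\operatorname{Re}ve^*\le\lambda_{\min}(K)\,y+o_P(1)$. The variables $|ve^*|\le\sqrt y\,|e|$ are uniformly integrable, so the second claim follows.

In particular, $\Lambda^{-1}$ is eventually bounded. Taking $T=\Lambda^{-1}$ in \eqref{eq:stat} and using \eqref{eq:kkt1} gives $\operatorname{Re}\E\,z\Delta^*\to0$. The third term of \eqref{eq:gap} gives $\E|\Delta|^2=\alpha\Tr Q+o(1)$. Therefore
\[
\Tr B+\Tr Q=\E|z-\Delta|^2=\E y-L+\alpha\Tr Q+o(1).\qedhere
\]
\end{proof}

\subsubsection{Rigidity}\label{ss:rigid}

\begin{lem}\label{lem:rigid}
Along a minimizing sequence, let $D$ be deterministic Hermitian matrices with $\|D\|\le1$ and $vDv^*=0$ almost surely. Then $MDM^*\to0$.
\end{lem}

\begin{proof}
Call a bounded sequence of deterministic column vectors $u$ \emph{null} if $Q^{1/2}u\to0$. For such a sequence, $hu\to0$ and $\Delta u\to0$ in $L^2$.

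\emph{Step 1: $\|Q^{1/2}KDKQ^{1/2}\|\to0$, and $Ku$ is null whenever $u$ is.}
Let $\chi$ be the indicator of $\{y>0,\ \kappa\ge1\}$. By \eqref{eq:gap}, $\chi(v-\bar v)\to0$ in $L^2$. With \eqref{eq:kkt1}, this gives, for null $u$,
\begin{equation}\label{eq:relations}
\chi\,\bar vD\bar v^*\to0,\qquad\chi\,(\bar v-\zeta)(I-K)u\to0\qquad\text{in probability.}
\end{equation}
Both expressions are functions of $(y,\zeta)$ alone. Let $w$ be a bounded sequence of deterministic row vectors, let $\xi=wQ^{1/2}$, and fix $s>0$. The law of $h+s\xi$ has a density with respect to that of $h$, and its second moment is at most $\exp(2s^2|w|^2)$. Since $h$ is independent of $(g,y)$, the Cauchy-Schwarz inequality shows that \eqref{eq:relations} persists when $\zeta$ is replaced by $\zeta+s\xi$.

We claim that $\xi KDK\xi^*\to0$ and $\xi(I-K)u\to0$. It suffices to treat subsequences on which $|\xi|$ is bounded below. Then $|\xi K|$ is bounded below, by Lemma~\ref{lem:kkt}. For small $c$, the event $\{c\le y\le1/c,\ |\zeta|\le1/c\}$ has probability at least $c$. On this event, the shifted version of \eqref{eq:tr} reads $\kappa\bar v=s\xi K+O(1)$, uniformly along the sequence. For large $s$ we therefore have $\chi=1$ and
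\[
\bar v=\sqrt y\,\frac{\xi K}{|\xi K|}+O(1/s).
\]
The shifted relations \eqref{eq:relations} now bound the upper limits of $|\xi KDK\xi^*|$ and $|\xi(I-K)u|$ by $O(1/s)$. Letting $s\to\infty$ proves the claim. Since $w$ is arbitrary and $\xi u\to0$, Step 1 follows.

The spectrum of $K$ eventually lies in a fixed compact subset of $(0,1)$. By polynomial approximation, $K^{-1}u$ and $\Lambda u$ are also null whenever $u$ is.

\emph{Step 2: if $u$ is null, then $Mu\to0$.}
Since $\Lambda u$ is null, \eqref{eq:kkt1} gives $eu\to0$ in $L^2$. There is $c>0$ such that the event $\{y>0,\ |\kappa|\ge c\}$ eventually has probability at least $c$. Otherwise, \eqref{eq:kkt2} and uniform integrability would give $\E\,ve^*\to0$ along a subsequence, contrary to Lemma~\ref{lem:kkt}. On this event, \eqref{eq:kkt2} gives $vu=o_P(1)$, and so
\[
gMu=vu-eu-hu-\Delta u=o_P(1).
\]
But $gMu$ is a centered Gaussian variable with variance $|Mu|^2$. It can tend to zero on events of probability at least $c$ only if $Mu\to0$.

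\emph{Step 3.} The first two steps show the following. If $T$ is a bounded sequence of matrices with $\|Q^{1/2}KT\|\to0$, then $\|Q^{1/2}T\|\to0$, and hence $\|MT\|\to0$. Take $T=DKQ^{1/2}$. By Step 1 we get $\|MDKQ^{1/2}\|\to0$, that is, $\|Q^{1/2}KDM^*\|\to0$. Taking $T=DM^*$ now gives $MDM^*\to0$.
\end{proof}

\begin{lem}\label{lem:unique}
There is a matrix $B_\star$ such that $B\to B_\star$ along every minimizing sequence.
\end{lem}

\begin{proof}
We merge two configurations $(M',Q',h',\Delta')$ and $(M'',Q'',h'',\Delta'')$, with vectors $v'$ and $v''$. Let $\mathcal C$ be the compact convex set of matrices $C$ for which
\[
Q_C=\begin{pmatrix}Q'&C\\C^*&Q''\end{pmatrix}\succeq0 .
\]
For $C\in\mathcal C$, draw $(h',h'')\sim N(0,Q_C)$ independently of $(g,y)$. Then draw $(\Delta',v')$ and $(\Delta'',v'')$ conditionally independently, from their original conditional laws given $(g,y,h')$ and $(g,y,h'')$. Put $\Psi(C)=\alpha^{-1}\E\,\Delta'^*\Delta''$. By construction,
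\begin{equation}\label{eq:merge}
\alpha Q_{\Psi(C)}-\Cov\big((\Delta',\Delta'')\big)=\diag\big(\alpha Q'-\Cov(\Delta'),\ \alpha Q''-\Cov(\Delta'')\big)\succeq0 .
\end{equation}
So $\Psi$ maps $\mathcal C$ to itself. It is also continuous. Indeed, it depends only on the conditional means of $\Delta'$ and $\Delta''$. Approximating these in $L^2$ by bounded continuous functions approximates $\Psi$ uniformly by continuous maps.

By Brouwer's theorem, $\Psi$ has a fixed point $C$. By \eqref{eq:merge}, the data
\[
M=\tfrac1{\sqrt2}(M',M''),\qquad Q=\tfrac12Q_C,\qquad h=\tfrac1{\sqrt2}(h',h''),\qquad\Delta=\tfrac1{\sqrt2}(\Delta',\Delta'')
\]
form a configuration. The vector $v=(v',v'')/\sqrt2$ has norm $\sqrt y$, and $\E|v-z|^2$ is the average of the two original values.

Merging two minimizing sequences term by term therefore gives a minimizing sequence. It satisfies $vDv^*=0$ for $D=\diag(I,-I)$. Lemma~\ref{lem:rigid} yields $B'-B''=2MDM^*\to0$. By \eqref{eq:apriori}, $B$ converges along some minimizing sequence. Its limit is then the limit along all of them.
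\end{proof}

\subsubsection{Completing the Proof}\label{ss:final}

\emph{Part 1.} Fix $\tau>4\,\E y/(1-\sqrt\alpha)^2$. If $F_n(\Sigma)\le F_n(0)+o_P(1)$, then $\Tr(C_n\Sigma)\le4\,\E y+o_P(1)$. The smallest eigenvalue of the Wishart matrix $C_n$ tends to $(1-\sqrt\alpha)^2$, so $\Tr\Sigma\le\tau$ with probability tending to one. By \eqref{eq:apriori}, the bound $t\le\tau$ does not affect the limit problem either. Theorem~\ref{thm:value} gives $\min F_n\to L$.

For positivity, define $\vartheta\in[0,\pi/2]$ by $\sin^2\vartheta=\E\Var(\sqrt y\mid g)/\E y$. Take a configuration with $t>0$, since $t=0$ gives loss $\E y$. The variable $\sqrt y-\E[\sqrt y\mid g]$ is orthogonal to every square-integrable function of $(g,h)$. So the angle in $L^2$ between $\sqrt y$ and $|\zeta|$ is at least $\vartheta$. Since $\big\||z|-|\zeta|\big\|_2\le\sqrt\alpha\|\zeta\|_2$, the angle between $|z|$ and $|\zeta|$ is at most $\arcsin\sqrt\alpha$. If $\alpha<\sin^2\vartheta$, it follows that $L\ge\E y\cdot\sin^2(\vartheta-\arcsin\sqrt\alpha)>0$.

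\emph{Part 2.} If $\Phi(M_j,Q_j)\to L$, the proof of Proposition~\ref{pro:forms} gives a minimizing sequence with the same matrices $M_j$. Apply Lemma~\ref{lem:unique}.

\emph{Part 3.} By Lemmas~\ref{lem:kkt} and~\ref{lem:unique}, $(B,t)\to(B_\star,t_\star)$ along every minimizing sequence, where $t_\star=\Tr B_\star+q_\star$. Fix a linear functional $\Pi$ and $\theta>0$. Let $L(\theta)$ be the right side of \eqref{eq:value} for the barycenter loss and the functional $\theta\Pi$. By Theorem~\ref{thm:value},
\[
\Pi(V^*\widehat\Sigma_nV,\Tr\widehat\Sigma_n)\ge\frac{L(\theta)-L}\theta-o_P(1).
\]
Choose a configuration within $\theta^2$ of $L(\theta)$, with parameters $(B_\theta,t_\theta)$. Its loss is at least $L$, so $(L(\theta)-L)/\theta\ge\Pi(B_\theta,t_\theta)-\theta$. As $\theta\to0$, these configurations form a minimizing sequence, so the last expression tends to $\Pi(B_\star,t_\star)$. Applying this to both $\Pi$ and $-\Pi$ proves \eqref{eq:sumrule}. Finally, \eqref{eq:risk} follows from the identity
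\[
\dbw^2(\Sigma,VB_0V^*)=\dbw^2(V^*\Sigma V,B_0)+\Tr\Sigma-\Tr V^*\Sigma V .
\]
This proves Theorem~\ref{thm:risk}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Positivity of $L$ follows from Theorem~\ref{thm:risk}. Put $\rho=(gB_0g^\top)^{1/2}$ and $J=\E[g^\top g/\rho^2]\succ0$. Since $r\ge3$, we have $\E\rho^{-2}<\infty$ and $0<c_0<\infty$. Let $\alpha\to0$. By \eqref{eq:apriori}, we may assume that $t$ is bounded. For a configuration, write
\[
q=\Tr Q,\qquad P=MQM^\top,\qquad\delta=\big\||\zeta|-\rho\big\|_2,\qquad\mathcal E=\E(|z|-\sqrt y)^2-\sigma^2\E\rho^2 .
\]

\emph{Expansion of the loss.} The three terms of
\[
N:=|\zeta|^2-\rho^2=\big[g(B-B_0)g^\top+q\big]+2gMh^\top+\big[|h|^2-q\big]
\]
are orthogonal given $g$. We have $\|N\|_1\le c\delta$ by Cauchy-Schwarz. Also $\|N\|_4\le c\|N\|_1$, by the equivalence of moments of quadratic polynomials in Gaussian variables. Hence
\begin{equation}\label{eq:coercive}
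\|B-B_0\|+q+\Tr P^{1/2}+\|N\|_4\le c\delta .
\end{equation}
Since $\omega$ is independent of $(g,h)$,
\[
\mathcal E=\big\||z|-\rho\big\|_2^2-2\,\E\big[(\omega-1)\rho\,(|z|-|\zeta|)\big].
\]
Replacing $\rho$ by $|\zeta|$ in the last term costs at most $2\sigma\delta\|\Delta\|_2$. Moreover,
\[
0\le|\zeta|(|z|-|\zeta|)-\zeta\Delta^\top\le\min\big(|\Delta|^2/2,\ 2|\zeta||\Delta|\big)\le|\zeta|^{1/2}|\Delta|^{3/2}.
\]
Using H\"older's inequality, $\E\omega^4<\infty$ and $\|\Delta\|_2^2\le\alpha q$, we obtain
\begin{equation}\label{eq:expand}
\mathcal E=\delta^2-2\,\E\big[(\omega-1)\zeta\Delta^\top\big]+O\big(\delta\sqrt{\alpha q}+(\alpha q)^{3/4}\big).
\end{equation}
Split $\zeta\Delta^\top=g(\Delta M^\top)^\top+h\Delta^\top$, and note that $\Cov(\Delta M^\top)\preceq\alpha P$. Cauchy-Schwarz, applied to the first term in an eigenbasis of $P$, gives
\begin{equation}\label{eq:gain}
\E\big[(\omega-1)\zeta\Delta^\top\big]\le\sigma\sqrt\alpha\,\big(\Tr P^{1/2}+q\big).
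\end{equation}

\emph{Lower bound.} The configuration with $M=B_0^{1/2}$ and $Q=0$ has $\mathcal E=0$, so we may assume $\mathcal E\le\alpha$. Then \eqref{eq:coercive}--\eqref{eq:gain} give $\delta^2\le\alpha+c\sqrt\alpha\,\delta+c(\alpha\delta)^{3/4}$. Thus $\delta=O(\sqrt\alpha)$, and the error in \eqref{eq:expand} is $o(\alpha)$.

We have $\delta^2=\E[N^2/(|\zeta|+\rho)^2]$. For fixed $\eps>0$, the event $(|\zeta|+\rho)^2>4\rho^2+\eps$ has probability $o(1)$. By \eqref{eq:coercive}, it follows that $\delta^2\ge\E[N^2/(4\rho^2+\eps)]-o(\alpha)$. Condition on $g$, drop the third term of $N$, and let $\eps\to0$, using \eqref{eq:coercive} and $\E\rho^{-2}<\infty$. This gives
\[
\delta^2\ge\frac{c_0}4q^2+\Tr(JP)-o(\alpha).
\]
Put $q_0=4\sigma\sqrt\alpha/c_0$. Completing the squares in $q$ and in $P^{1/2}$, we get
\begin{equation}\label{eq:lowerE}
\mathcal E\ge\frac{c_0}4(q-q_0)^2-\sigma^2\alpha\Big(\frac4{c_0}+\Tr J^{-1}\Big)-o(\alpha),
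\end{equation}
uniformly over these configurations.

\emph{Upper bound.} Let $T$ attain $c_0$, and put $B=B_0+q_0T$ and $R=\sigma\sqrt\alpha\,J^{-1}$. Let $\eta\sim N(0,I_r)$ and $h'\sim N(0,q_0I_k/k)$ be independent of each other and of $(g,\omega)$, with $k=\lceil1/\alpha\rceil$. Define
\[
M=(B^{1/2},0),\qquad h=(\eta RB^{-1/2},h'),\qquad\Delta=\frac{\sqrt\alpha}\sigma(\omega-1)\,(gRB^{-1/2},h').
\]
Then $\Cov(\Delta)=\alpha Q$, $P=R^2$ and $q=q_0+O(\alpha)$. The left side of \eqref{eq:gain} equals $\sigma\sqrt\alpha(\Tr R+q_0)$.

The variable $N/\rho$ differs from $[q_0(1+gTg^\top)+2gR\eta^\top]/\rho$ by $o(\sqrt\alpha)$ in $L^2$. The ratio $\rho/(|\zeta|+\rho)$ is at most one and tends to $1/2$ in probability. By dominated convergence, $\delta^2=c_0q_0^2/4+\Tr(JR^2)+o(\alpha)$. So \eqref{eq:expand} gives
\[
\mathcal E=-\sigma^2\alpha\Big(\frac4{c_0}+\Tr J^{-1}\Big)+o(\alpha).
\]

Compare this with \eqref{eq:lowerE} along a minimizing sequence. We get $q_\star=q_0+o(\sqrt\alpha)$. By \eqref{eq:coercive}, $\|B_\star-B_0\|=O(\sqrt\alpha)$, so $\dbw^2(B_\star,B_0)=O(\alpha)$ because $B_0\succ0$. Hence $\mathcal R(\alpha)=q_0+o(\sqrt\alpha)$.

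When $B_0=I$, convexity and rotation invariance allow us to take $T=bI$. Then
\[
c_0=\min_b\Big(\frac1{r-2}+2b+rb^2\Big)=\frac2{r(r-2)},
\]
which gives the stated constant. \qed

\end{document}
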